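\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the decidability of polyhedral invariants for loops with a prescribed assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is undecidable whether a linear transition system can be proved safe by a convex polyhedral inductive invariant.
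The known reductions use many transitions, whose assignments are designed to simulate a machine.
We consider loops over the rationals or reals with a single affine assignment, prescribed in advance, a polytope of initial states and a closed convex polyhedral guard.

If the assignment is $x:=\lambda x+b$ with $\lambda\geq0$, the problem is decidable.
For every other affine assignment, it is undecidable for one fixed loop that applies 40 parallel copies of that assignment.
For $x:=-x$, 22 variables suffice.
With more variables, the problem is also undecidable for a fixed loop that has one initial state, tests one linear inequality, and only shifts its registers.
\end{abstract}

\section{Introduction}
A polyhedral analyzer~\cite{CH78} proves a loop safe by producing a convex polyhedron that contains the initial states, is preserved by the loop body, and contains no bad state.
Monniaux~\cite{Mon19} showed that the existence of such polyhedra is undecidable for systems with linear assignments and a quadratic guard, even with one control state besides the bad one.
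He has since removed the quadratic guard, with a reduction that uses six variables~\cite{Mon26}.
For unions of polyhedra, undecidability was proved by Shoham~\cite{Sho18} over the integers, and by Fijalkow et al.~\cite{FLOOPW} for unguarded affine programs.

In all these reductions the program itself performs the hard computation, by choosing among several assignments.
Merging the control states does not remove this branching; it moves it into the guards.
One may thus ask how much of the result survives if there is a single transition,
\[
x\in\Delta;\qquad \textbf{while } x\in G \textbf{ do } x:=Ax+b,
\]
with $\Delta$ and $G$ convex polyhedra, and if the reduction is not even allowed to choose the assignment.

There are reasons to expect decidability.
For translations, Leroux and Sutre~\cite{LS07} compute the least closed convex invariant exactly.
For a single unguarded assignment and one initial state, the existence of a closed semilinear invariant excluding a given point is decidable~\cite{FLOOPW}.
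Termination of single-path linear loops from all rational states is decidable too, and in fact coNP-complete~\cite{ZZG26}.
It is natural to hope that exact polyhedral analysis extends from translations to other elementary assignments, such as resets, swaps or changes of sign.

We show that it extends to the maps $x\mapsto\lambda x+b$ with $\lambda\geq0$ (Theorem~\ref{th:dilation}).
In contrast, whenever $A-\lambda\Id$ has rank at least 40 for all $\lambda\geq0$, there are fixed $\Delta$ and $G$ for which the problem is undecidable, the bad set being the only input (Theorem~\ref{th:main}).
This classifies all affine assignments once parallel copies are allowed (Corollary~\ref{cor:dichotomy}).
We then reduce $\Delta$ to a point and $G$ to one inequality for a long shift register (Theorem~\ref{th:shift}), and to two inequalities for any assignment and initial point whose orbit has large enough dimension (Theorem~\ref{th:cyclic}).
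We need more variables than~\cite{Mon26}.
On the other hand, our programs need not compute anything: the machine is simulated by the convex combinations that every invariant must contain.

\section{Decidability for dilations}
Polyhedra are closed, convex and rational; polytopes are bounded polyhedra.

\begin{definition}[Separating invariant of a loop]
A \emph{loop} $(\Delta,G,f)$ in dimension $n$ consists of a nonempty polytope $\Delta$, a polyhedron $G$ and a rational affine map $f(x)=Ax+b$.
A \emph{bad set} $B$ is given by a finite conjunction of rational linear inequalities, strict or not.
A set $I\subseteq\RR^n$ is an \emph{invariant} if $\Delta\subseteq I$ and $f(I\cap G)\subseteq I$.
It is \emph{separating} if $I\cap B=\emptyset$.
The \emph{separation problem} asks whether some polyhedron is a separating invariant.
\end{definition}

For a given polyhedron these conditions are sentences of linear arithmetic, so it does not matter whether states range over $\QQ^n$ or $\RR^n$.
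By convexity, one may also replace $\Delta$ by its finitely many vertices.

Call $f$ a \emph{dilation} if $A=\lambda\Id$ with $\lambda\geq0$.
The case $\lambda=1$ of the following theorem is due to Leroux and Sutre~\cite{LS07}.

\begin{theorem}\label{th:dilation}
If $f$ is a dilation, the least closed convex invariant of $(\Delta,G,f)$ is a polyhedron, computable from the loop.
The separation problem is thus decidable for such loops, in all dimensions.
\end{theorem}

\begin{proof}
If $\Delta\cap G=\emptyset$, the least invariant is $\Delta$.
Assume from now on that there is a point $p\in\Delta\cap G$.
If $\lambda\neq1$, move the origin to the fixed point of $f$, so that $b=0$.
Let
\[
\Delta^*=\begin{cases}
\{tu\mid u\in\Delta,\ 0\leq t\leq1\}=\conv(\Delta\cup\{0\})&\text{if }\lambda<1,\\
\{u+tb\mid u\in\Delta,\ t\geq0\}&\text{if }\lambda=1,\\
\{tu\mid u\in\Delta,\ t\geq1\}=\Delta+\cone(\Delta)&\text{if }\lambda>1.
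\end{cases}
\]
This polyhedron contains $\Delta$ and is mapped into itself by $f$.
The closed convex hull $J$ of $\Delta\cup f(\Delta^*\cap G)$ is a computable polyhedron.
It is an invariant, because $J\subseteq\Delta^*$.

Let $I$ be a closed convex invariant.
To prove $J\subseteq I$, it suffices to show that every $x\in\Delta^*\cap G$ lies in $I$.
Write $x$ in terms of $u$ and $t$ as above.
Set $\mu=t/(1+t)$ if $\lambda=1$, and $\mu=(1-t)/(1-\lambda t)$ otherwise.
In each case $0\leq\mu\leq1$ and $0\leq\mu\lambda<1$, and the map $\varphi(z)=(1-\mu)u+\mu f(z)$ fixes $x$.
Hence $\varphi(z)=x+\mu\lambda(z-x)$.
The first expression shows that $\varphi(I\cap G)\subseteq I$, and the second that $\varphi(G)\subseteq G$.
All iterates $\varphi^k(p)$ thus lie in $I\cap G$, and they converge to $x$.

Finally, a separating polyhedral invariant exists if and only if $J\cap B=\emptyset$.
\end{proof}

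\section{Undecidability for a linear relation in dimension ten}
Fix a two-counter machine $U$ with instructions $1,\dots,s$.
Two instructions, \emph{accept} and \emph{reject}, are final, and are reached only with both counters at zero.
Each of the others either increments a counter, or tests a counter for zero and decrements it if it is nonzero.
On input $\theta\in\NN$, the machine starts at instruction $1$ with counters $(\theta,0)$.
Two-counter machines simulate all Turing machines, on inputs coded as powers of two~\cite{Min67}.
We may therefore choose $U$ so that \emph{no decidable set contains all accepted inputs and no rejected input}.

We first encode $U$ in a convex, nondeterministic relation.
Given $\calR\subseteq\RR^{10}\times\RR^{10}$, a \emph{chain of length $T$} is a sequence $y_0,\dots,y_T$ with $(y_k,y_{k+1})\in\calR$ for all $k<T$.

\begin{theorem}\label{th:relation}
There are a polyhedral cone $\calR\subseteq\RR_{\geq0}^{10}\times\RR_{\geq0}^{10}$ and a computable sequence of sets $Y_\theta\subseteq\RR^{10}$, each defined by homogeneous linear equations and one strict homogeneous linear inequality, such that:
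\begin{itemize}
\item if $U$ accepts $\theta$, then for some $T\geq1$ no chain of length $T$ starts in $Y_\theta$;
\item if $U$ rejects $\theta$, then some chain starts in $Y_\theta$ and ends at $0$.
\end{itemize}
\end{theorem}

The proof borrows two ideas.
Recurrent neural networks simulate machines~\cite{SS95}, and prescribed dynamics can be made optimal for a heavily discounted convex program~\cite{BM86}; L\"ofberg~\cite{Lof26} uses a related device for model predictive control.
We cannot predict the optimal cost of the program, so we cancel it against the value of the dual of an almost identical program.

\begin{proof}
Write $v^+$ for the coordinatewise maximum of $v$ and $0$.
Represent the configuration with instruction $q$ and counters $c_1,c_2$ by $(o,q,c_1,c_2)$, where $o=1$.
One step of $U$ is the composition of three maps of the form $v\mapsto(Wv)^+$:
\begin{itemize}
\item The first copies the counters and computes $r_i=(q-io)^+$ for $0\leq i\leq s+1$.
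\item The second copies the counters and computes $t_i=(r_{i-1}-2r_i+r_{i+1})^+$ for $1\leq i\leq s$, the indicator of $q=i$.
For each instruction $i$ that tests a counter $c_j$, it also computes $(r_{i-1}-2r_i+r_{i+1}-c_j)^+$, the indicator of $q=i\land c_j=0$.
\item The third computes the next configuration, which is a linear function of the counters and these indicators.
The new $o$ is the sum of the $t_i$ over nonfinal $i$.
Final instructions contribute nothing, so a final configuration is sent to $0$.
\end{itemize}
Multiply the three matrices by a rational $\gamma>0$ so small that every column has $\ell^1$ norm at most $1/4$.
Call the results $W_0,W_1,W_2$, extend this sequence with period $3$, and let
\[
\xi_0=(1,1,\theta,0),\qquad \xi_{k+1}=(W_k\xi_k)^+.
\]
Up to the factors $\gamma^k$, this is the run of $U$ on $\theta$.
Let $\kappa_k$ be the all-ones vector $\one$ of the same dimension as $\xi_k$, except that for $k\equiv2\pmod 3$ its entry at $t_{\mathrm{reject}}$ is $1/2$.

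Consider the following constraints on nonnegative vectors $x_k,p_k$, of the same dimension as $\xi_k$, and nonnegative scalars $h_k,z_k$:
\begin{equation}\label{eq:layer}
\begin{aligned}
x_{k+1}&\geq W_kx_k,& z_k&\geq\kappa_k\cdot x_k+z_{k+1},\\
p_k&\leq h_k\one+W_k^{\top}p_{k+1},\qquad& h_k&\geq h_{k+1}.
\end{aligned}
\end{equation}
Let $\calR$ be the relation between $(x_0,p_0,h_0,z_0)$ and $(x_3,p_3,h_3,z_3)$ obtained from \eqref{eq:layer} for $k=0,1,2$ by projecting out the other variables.
It is a polyhedral cone, independent of $\theta$.
Chains of length $T$ are exactly the projections of solutions of \eqref{eq:layer} for $0\leq k<3T$.
Let
\[
Y_\theta=\{(x,p,h,z)\mid x=h\xi_0\ \land\ z<p\cdot\xi_0\}.
\]

Suppose that $U$ halts on $\theta$, and pick $T$ with $\xi_{3T}=0$.
Define $\eta_{3T}=0$ and, going downwards, let $\eta_k$ agree with $\kappa_k+W_k^{\top}\eta_{k+1}$ on the support of $\xi_k$ and vanish elsewhere.
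If the entries of $\eta_{k+1}$ lie in $[0,2]$, those of $W_k^{\top}\eta_{k+1}$ lie in $[-\frac12,\frac12]$, so those of $\kappa_k+W_k^{\top}\eta_{k+1}$ lie in $[0,2]$.
By induction,
\begin{equation}\label{eq:dual}
0\leq\eta_k\leq\kappa_k+W_k^{\top}\eta_{k+1}.
\end{equation}
The vectors $W_k\xi_k$ and $\xi_{k+1}$ agree on the support of $\eta_{k+1}$.
Hence $\eta_k\cdot\xi_k=\kappa_k\cdot\xi_k+\eta_{k+1}\cdot\xi_{k+1}$, and
\begin{equation}\label{eq:value}
\eta_0\cdot\xi_0=\sum_k\kappa_k\cdot\xi_k.
\end{equation}
The same construction with $\one$ in place of $\kappa_k$ yields vectors $\eta'_k$ that satisfy \eqref{eq:dual} and \eqref{eq:value} with $\one$ in place of $\kappa_k$.

\paragraph{If $U$ accepts, no chain of length $T$ starts in $Y_\theta$}
Take a solution of \eqref{eq:layer} for $k<3T$ with $x_0=h_0\xi_0$.
We have $z_k\geq\eta_k\cdot x_k$ for $k=3T$, and then for all $k$ by downward induction, since
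\[
z_k\geq\kappa_k\cdot x_k+\eta_{k+1}\cdot x_{k+1}\geq(\kappa_k+W_k^{\top}\eta_{k+1})\cdot x_k\geq\eta_k\cdot x_k.
\]
By \eqref{eq:value}, $z_0\geq h_0\sum_k\kappa_k\cdot\xi_k$.
On the other hand,
\[
p_k\cdot\xi_k\leq h_k\,\one\cdot\xi_k+p_{k+1}\cdot W_k\xi_k\leq h_0\,\one\cdot\xi_k+p_{k+1}\cdot\xi_{k+1},
\]
so $p_0\cdot\xi_0\leq h_0\sum_k\one\cdot\xi_k$.
The run never visits \emph{reject}, so the two sums are equal and $z_0\geq p_0\cdot\xi_0$.

\paragraph{If $U$ rejects, a chain leads from $Y_\theta$ to $0$}
Take $x_k=\xi_k$, $p_k=\eta'_k$ and $z_k=\sum_{j\geq k}\kappa_j\cdot\xi_j$, with $h_k=1$ for $k<3T$ and $h_{3T}=0$.
These satisfy \eqref{eq:layer} and all vanish at $k=3T$.
The run visits \emph{reject}, so $z_0<\sum_k\one\cdot\xi_k=p_0\cdot\xi_0$.
\end{proof}

Note that $Y_\theta$ is closed under positive scaling and does not contain $0$.

\section{Reduction to a prescribed assignment}
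\begin{definition}[Hard loop]
A loop is \emph{hard} if there is a computable sequence of bad sets $B_\theta$ such that a separating polyhedral invariant exists whenever $U$ accepts $\theta$, and no separating convex invariant exists whenever $U$ rejects $\theta$.
\end{definition}

\begin{remark}
For a fixed hard loop, the separation problem is undecidable.
It remains so if polyhedra are replaced by any larger class of convex sets.
Moreover, no computable function of the bad set bounds the number of constraints needed in a separating polyhedral invariant, when there is one.
\end{remark}

\begin{proof}
A decision procedure would separate the accepted inputs from the rejected ones.
So would a computable bound, because the existence of a separating invariant with a given number of real linear constraints is decidable~\cite{Mon19}.
\end{proof}

Our reductions share two tools.
The first produces invariants.
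If $G$ is a polytope, consider the descending iteration
\[
I_0=\RR^n,\qquad I_{k+1}=\conv\bigl(\Delta\cup f(I_k\cap G)\bigr).
\]
By monotonicity $I_{k+1}\subseteq I_k$, so every $I_k$ is a polyhedral invariant.
We shall compare $I_k$ with the set $K_k$ of first elements of chains of length $k$.
This is a convex cone containing $0$, and $K_0=\RR^{10}$.

The second tool says that mixing with initial states lets us overwrite some coordinates at will, at the price of scaling down the others.
This is how a deterministic assignment can follow a nondeterministic relation.

\begin{lemma}\label{lem:mix}
Let $H\subseteq\RR^n$ be an affine subspace, $\pi:\RR^n\to\RR^{10}$ a linear map, and $o\in H\cap\ker\pi$.
Let $I$ be a convex set containing a neighborhood of $o$ in $H\cap\ker\pi$.
Let $x\in H$, and suppose that $\pi(I\cap H)$ contains a positive multiple of $\pi x$.
Then $x_\varepsilon=o+\varepsilon(x-o)$ lies in $I$ for all small $\varepsilon>0$.
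\end{lemma}

\begin{proof}
Write $\pi x=t\,\pi x'$ with $x'\in I\cap H$ and $t>0$.
For $\varepsilon<1/t$, define $u_\varepsilon$ by $x_\varepsilon=\varepsilon t\,x'+(1-\varepsilon t)u_\varepsilon$.
Then $u_\varepsilon\in H\cap\ker\pi$, and $u_\varepsilon\to o$ as $\varepsilon\to0$.
For small $\varepsilon$ we thus have $u_\varepsilon\in I$, and so $x_\varepsilon\in I$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $f(x)=Ax+b$, and suppose there are rational row vectors $r_1,\dots,r_{10}$ such that $r_1,\dots,r_{10},r_1A,\dots,r_{10}A$ are linearly independent.
Then $f$ is the assignment of a hard loop.
\end{lemma}

\begin{proof}
Let $\pi$ be the matrix with rows $r_i$.
The affine map $x\mapsto(\pi f(x),\pi x)$ is onto $\RR^{20}$.
Pick a rational point $o$ that it sends to $(0,0)$, and a rational cube $C$ centered at $o$.
Let
\[
\Delta=C\cap\ker\pi,\qquad G=\{x\in C\mid(\pi f(x),\pi x)\in\calR\},\qquad B_\theta=\pi^{-1}(Y_\theta).
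\]

\paragraph{If $U$ accepts, there is a separating polyhedral invariant}
If $\pi(I_k)\subseteq K_k$, then $\pi f(I_k\cap G)\subseteq K_{k+1}$ by the definition of $G$.
Since $\pi(\Delta)=\{0\}$, we get $\pi(I_{k+1})\subseteq K_{k+1}$.
So $\pi(I_k)\subseteq K_k$ for all $k$, and $I_T$ is separating for the $T$ of Theorem~\ref{th:relation}.

\paragraph{If $U$ rejects, every convex invariant $I$ meets $B_\theta$}
Take a chain with $y_0\in Y_\theta$ and $y_T=0$.
We show by downward induction that $\pi(I)$ contains a positive multiple of $y_k$.
For $k=T$, use $o$.
For $k<T$, choose $x$ with $(\pi f(x),\pi x)=(y_k,y_{k+1})$.
By Lemma~\ref{lem:mix} with $H=\RR^n$, we have $x_\varepsilon\in I\cap C$ for small $\varepsilon>0$.
Moreover $(\pi f(x_\varepsilon),\pi x_\varepsilon)=\varepsilon(y_k,y_{k+1})\in\calR$, so $x_\varepsilon\in G$.
Hence $f(x_\varepsilon)\in I$ and $\varepsilon y_k\in\pi(I)$.
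The case $k=0$ gives a point of $I\cap B_\theta$.
\end{proof}

Lemma~\ref{lem:generic} says nothing about scalar matrices, which move no information between variables.
For negative scalars, we store the data alternately in two groups of variables, on two faces of the invariant.
Faces also serve as control states in~\cite{Mon19}; here they must share one convex guard and one assignment.

\begin{lemma}\label{lem:negative}
For every rational $\alpha>0$, the map $f(x)=-\alpha x$ on $\RR^{22}$ is the assignment of a hard loop.
\end{lemma}

\begin{proof}
Write $x=(\sigma,u_1,u_2)\in\RR^2\times\RR^{10}\times\RR^{10}$, and let $e_1,e_2$ be the standard basis of $\RR^2$.
Throughout, $\{i,j\}=\{1,2\}$.
Let
\[
\ell_i(x)=\alpha-\alpha\sigma_i+\sigma_j,\qquad H_i=\{x\mid\ell_i(x)=0\},\qquad \pi_ix=u_i,\qquad o_i=(e_i,0,0).
\]
At every point $x$ with $\sigma=e_i$,
\begin{equation}\label{eq:faces}
\ell_i(x)=0,\quad \ell_j(x)=1+\alpha,\qquad \ell_j(f(x))=0,\quad \ell_i(f(x))=\alpha+\alpha^2.
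\end{equation}
Let $C_i$ be a rational cube centered at $o_i$ on which $\ell_j>0$, and let
\[
\Delta_i=C_i\cap H_i\cap\ker\pi_i,\qquad G_i=\{x\in C_i\mid\sigma=e_i\ \land\ (-\alpha u_j,u_i)\in\calR\}.
\]
Take $\Delta=\conv(\Delta_1\cup\Delta_2)$, $G=\conv(G_1\cup G_2)$ and $B_\theta=H_1\cap\pi_1^{-1}(Y_\theta)$.

\paragraph{If $U$ accepts, there is a separating polyhedral invariant}
We show by induction on $k$ that $\pi_i(I_k\cap H_i)\subseteq K_k$ for both values of $i$; then $I_T$ is separating.
The case $k=0$ is trivial.

The function $\ell_j$ vanishes on $\Delta_j$ and is positive on $\Delta_i$.
By \eqref{eq:faces}, $\ell_j\circ f$ is nonnegative on $G$ and vanishes there exactly on $G_i$.
A point of $I_{k+1}\cap H_j$ is therefore a convex combination of points of $\Delta_j$ and of points $f(x)$ with $x\in I_k\cap G_i$.
On $\Delta_j$, the map $\pi_j$ vanishes.
If $x\in I_k\cap G_i$, then $x\in H_i$, so $u_i\in K_k$, and thus $\pi_jf(x)=-\alpha u_j\in K_{k+1}$.
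We conclude by convexity of $K_{k+1}$.

\paragraph{If $U$ rejects, every convex invariant $I$ meets $B_\theta$}
Take a chain with $y_0\in Y_\theta$ and $y_T=0$.
We show by downward induction that, for both values of $i$, $\pi_i(I\cap H_i)$ contains a positive multiple of $y_k$.
For $k=T$, use $o_i$.
For $k<T$, let $x\in H_i$ be given by $\sigma=e_i$, $u_i=y_{k+1}$ and $u_j=-y_k/\alpha$.
By Lemma~\ref{lem:mix} applied to $H_i,\pi_i,o_i$, the point $x_\varepsilon$ lies in $I$ for small $\varepsilon>0$.
For small $\varepsilon$ it also lies in $G_i$.
Hence $f(x_\varepsilon)\in I\cap H_j$, and $\pi_jf(x_\varepsilon)=\varepsilon y_k$.
The case $k=0$ gives a point of $I\cap B_\theta$.
\end{proof}

\begin{theorem}\label{th:main}
Let $f(x)=Ax+b$ be a rational affine map such that $\rank(A-\lambda\Id)\geq40$ for all real $\lambda\geq0$.
Then there are $\Delta$ and $G$ such that $(\Delta,G,f)$ is hard.
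\end{theorem}

\begin{proof}
The dimension $n$ is at least $40$.
The rational canonical form splits the space of rational row vectors into $k$ cyclic subspaces for $r\mapsto rA$, of dimensions $n_1\leq\dots\leq n_k$, such that the minimal polynomial of each divides that of the next.
The $i$-th subspace has a basis $r,rA,rA^2,\dots$, which contains $\lfloor n_i/2\rfloor\geq(n_i-1)/2$ disjoint pairs of consecutive vectors.
If $n-k\geq19$, we get at least ten pairs in all, and Lemma~\ref{lem:generic} applies.

Otherwise $k\geq n-18$, so $k\geq22$ and $k>n/2$.
Then $n_1=1$, and all $k$ minimal polynomials share a rational root $\lambda$, whose eigenspace has dimension $k$.
Since $\rank(A-\lambda\Id)\leq18$, we must have $\lambda=-\alpha<0$.
Let $L$ be a rational matrix with $22$ independent rows such that $LA=-\alpha L$.
The affine surjection $\psi(x)=Lx-Lb/(1+\alpha)$ satisfies $\psi\circ f=-\alpha\psi$.

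Let $\Delta',G',B'_\theta$ be given by Lemma~\ref{lem:negative}.
Choose a polytope $\Delta$ with $\psi(\Delta)=\Delta'$, and let $G=\psi^{-1}(G')$ and $B_\theta=\psi^{-1}(B'_\theta)$.
The preimage under $\psi$ of a separating polyhedral invariant is a separating polyhedral invariant.
The image under $\psi$ of a separating convex invariant is a separating convex invariant.
Hence $(\Delta,G,f)$ is hard.
\end{proof}

Write $g^{\times k}$ for the map $(x_1,\dots,x_k)\mapsto(g(x_1),\dots,g(x_k))$.

\begin{corollary}\label{cor:dichotomy}
Let $g$ be a rational affine map.
The separation problem for the loops whose assignment is $g^{\times k}$ for some $k$ is decidable if and only if $g$ is a dilation.
If $g$ is not a dilation, it is undecidable for one fixed loop with $k=40$.
\end{corollary}

\begin{proof}
If $g$ is a dilation, so is $g^{\times k}$, and Theorem~\ref{th:dilation} applies.
Otherwise the linear part $A$ of $g$ satisfies $\rank(A-\lambda\Id)\geq1$ for all $\lambda\geq0$, so Theorem~\ref{th:main} applies to $g^{\times40}$.
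\end{proof}

Undecidability thus holds for copies of the swap $(x,y):=(y,x)$ and for copies of the reset $(x,y):=(x,0)$.
It also holds for copies of the clock $(t,y):=(t+1,y+t+1)$ that~\cite{Mon19} attaches to a counter machine, with the machine removed.

\section{Reduction to one initial state and one inequality}
So far we have used many initial states and many inequalities.
Let $S$ denote the shift $(x_1,\dots,x_n)\mapsto(0,x_1,\dots,x_{n-1})$, in any dimension, and let $e_1=(1,0,\dots,0)$.

\begin{theorem}\label{th:shift}
There are an integer $n_0$ and a vector $a\in\QQ^{n_0}$ such that the following loop is hard:
\[
x:=e_1;\qquad\textbf{\upshape while } a\cdot x\geq0 \textbf{\upshape\ do } x:=Sx.
\]
\end{theorem}

\begin{proof}
We lay a chain out along a scalar sequence, so that one linear form, sliding along it, checks each inequality of $\calR$ in turn.

Write $\calR=\{(y,y')\geq0\mid My+M'y'\geq0\}$.
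Border both matrices with a zero first and last row and a zero first and last column.
Number the rows from $0$ to $r-1$ and the columns from $0$ to $11$, and let $m=48r$.
Every integer $t$ is uniquely written as
\[
t=km+24l+i,\qquad 0\leq l<2r,\quad 0\leq i<24.
\]
We say that $t$ lies in \emph{block} $k$, that it is \emph{regular} if $l<r$ and $i<12$, and that it is a \emph{slot} if $l=0$ and $i<12$.
Adding $24(r-1)$ or $11$ to a regular integer causes no carry, so:
\begin{itemize}
\item[(F1)] if $t$ and $t+24(r-1)$ are regular, then $t$ is a slot;
\item[(F2)] if $t$ and $t+11$ are regular, then $t=km+24l$ with $0\leq l<r$.
\end{itemize}
Let $n_0=5m$, and index the coordinates by the \emph{offsets} $-m\leq t<4m$.
For $t=km+24l+i$, define $a_t$ by the table
\[
\begin{array}{l|cccc}
 & k=-1 & k=0 & k=1 & k=2,3\\\hline
t\text{ regular} & 0 & M_{l,i} & M'_{l,i} & 0\\
t\text{ not regular} & 1 & 0 & 0 & -1
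\end{array}
\]
Given a sequence $v=(v_q)_{q\geq-2m}$, define the \emph{windows} $w_j=(v_{j+t})_{-m\leq t<4m}$ for $j\geq-m$, so that
\begin{equation}\label{eq:window}
w_j=Sw_{j+1}+v_{j-m}\,e_1.
\end{equation}
Let $y_k=(v_{km+1},\dots,v_{km+10})$.
We call the two other slots of block $k$, namely $km$ and $km+11$, its \emph{pads}.
For $k\geq0$ and $0\leq l<r$, the table shows that
\begin{equation}\label{eq:row}
\text{the slots contribute }(My_k+M'y_{k+1})_l\text{ to }a\cdot w_{km-24l},
\end{equation}
where the zero columns are omitted.
Let $B_\theta$ be the set of windows $w_{-m}=(v_{-2m},\dots,v_{3m-1})$ that vanish outside the slots and satisfy $y_0\in Y_\theta$.

\paragraph{If $U$ accepts, there is a separating polyhedral invariant}
With $T$ as in Theorem~\ref{th:relation}, let
\[
J=\{w_{-m}\mid v\geq0\ \land\ a\cdot w_j\geq0\text{ for all }-m<j\leq Tm\}.
\]
Only finitely many entries of $v$ matter, so $J$ is a polyhedral cone.
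It contains $e_1$.
It is an invariant: if $v$ witnesses $x\in J$ and $a\cdot x\geq0$, then $v$ delayed by one position, with a leading zero, witnesses $Sx\in J$.

Suppose that $v$ witnesses a point of $J\cap B_\theta$.
We claim that, for $0\leq k\leq T$, $v$ vanishes at all non-slots below $(k+2)m$.
This holds for $k=0$; assume it for some $k<T$.
In each window $w_{km-24l}$ with $0\leq l<r$, the nonzero non-slot entries then have offset at least $2m$, and thus coefficient $0$ or $-1$.
By \eqref{eq:row}, it follows that $(y_k,y_{k+1})\in\calR$.
For $l=0$ and $l=r-1$ the slots contribute zero, so all entries with coefficient $-1$ in these two windows vanish.
A non-slot of block $k+2$ has an offset in $[2m,4m)$ in both windows, and by (F1) one of the two offsets is not regular.
So $v$ vanishes there, which proves the claim for $k+1$.
Along the way we have obtained a chain of length $T$ starting in $Y_\theta$, a contradiction.

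\paragraph{If $U$ rejects, every convex invariant $I$ meets $B_\theta$}
Take a chain with $y_0\in Y_\theta$ and $y_T=0$, and set $y_k=0$ for $k<0$ and for $k>T$.
Write these vectors into their slots, and put $0$ at all non-slots.
Put a value $\omega_k$ in both pads of block $k$, where $\omega_k=0$ for $k\geq T$ and, going downwards,
\[
\omega_k=\|a\|_\infty\sum_{q\geq(k+1)m}v_q.
\]
This formula holds for $k\geq T$ as well.
The sequence $v$ is nonnegative, has finite support, and satisfies $w_{-m}\in B_\theta$.

Let us check that $a\cdot w_j\geq0$ for all $j>-m$.
If $j=km-24l$ with $0\leq l<r$, then $k\geq0$ and \eqref{eq:row} applies.
Otherwise, by (F2), one of $-j$ and $11-j$ is not regular.
One of the two pads in $[j-m,j)$ thus has coefficient $1$; let $k$ be its block.
All coefficients at negative offsets are nonnegative.
Any slot of a block $\leq k$ with a nonnegative offset has offset less than $12$, where $a$ vanishes because row $0$ of $M$ is zero.
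Negative terms therefore come only from blocks after $k$, and $\omega_k$ compensates for them.

The convex cone $\{tx\mid t\geq0,\ x\in I\}$ contains $e_1$, and contains $Sw$ whenever it contains $w$ and $a\cdot w\geq0$.
It contains $w_j=0$ for large $j$, so by \eqref{eq:window} it contains $w_{-m}$.
Since $w_{-m}\neq0$, a positive multiple of $w_{-m}$ lies in $I\cap B_\theta$.
\end{proof}

With a second inequality, the assignment may again be prescribed.
We use the controller normal form of linear control theory, in which a linear map with a cyclic vector differs from the shift only in its first coordinate.

\begin{theorem}\label{th:cyclic}
Let $f$ be a rational affine map on $\RR^n$, and $x_0$ a rational point whose orbit under $f$ spans an affine subspace of dimension at least $n_0$.
Then there is a conjunction $G$ of two linear inequalities such that $(\{x_0\},G,f)$ is hard, although this loop executes its body exactly once.
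\end{theorem}

\begin{proof}
Write $\hat x=(x,1)$, and let $F$ be the linear map with $F\hat x=\widehat{f(x)}$.
The vectors $F^k\hat x_0$ span a space $V$ of dimension $N>n_0$.
Let $X^N-\sum_{i=1}^N\phi_iX^{N-i}$ be the minimal polynomial of $F$ on $V$.
In the basis $b_1=\hat x_0$, $b_{i+1}=Fb_i-\phi_ib_1$ of $V$, we have $Fu=Su+(\phi\cdot u)e_1$.
Let $\beta=1+\sum_i|\phi_i|$ and $\Lambda u=(u_i-\beta u_{i+1})_{1\leq i\leq n_0}$.
Then
\begin{equation}\label{eq:feedback}
\Lambda\hat x_0=e_1,\qquad \Lambda Fu=S\Lambda u+(\phi\cdot u-\beta u_1)\,e_1\quad(u\in V).
\end{equation}
Extend $\Lambda$ to a rational linear map on $\RR^{n+1}$.
With the notation of the previous proof, let
\[
G=\{x\mid e_1\cdot\Lambda\hat x\geq0\ \land\ a\cdot\Lambda\hat x\geq0\},\qquad B'_\theta=\{x\mid\Lambda\hat x\in B_\theta\}.
\]
We have $x_0\in G$ because $a\cdot e_1=0$, and $f(x_0)\notin G$ because $\phi_1-\beta<0$.

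\paragraph{If $U$ accepts, there is a separating polyhedral invariant}
Take $I=\{x\mid\hat x\in V\land\Lambda\hat x\in J+\RR e_1\}$, which contains $x_0$.
The only condition that $J$ puts on the first coordinate is nonnegativity.
So $x\in I\cap G$ implies $\Lambda\hat x\in J$, then $S\Lambda\hat x\in J$, and then $f(x)\in I$ by \eqref{eq:feedback}.
The set $B_\theta$ puts no condition on the first coordinate, which is a pad.
It therefore misses $J+\RR e_1$, and $I$ is separating.

\paragraph{If $U$ rejects, every convex invariant $I$ meets $B'_\theta$}
Take the sequence $v$ constructed above, and let $\bar v_q=\sum_{i\geq0}\beta^iv_{q+i}$.
This sequence is nonnegative, has finite support, and satisfies $\bar v_q=v_q+\beta\bar v_{q+1}$; in particular it is nonincreasing.
Let $u^{(j)}\in V$ have coordinates $(\bar v_{j-m},\dots,\bar v_{j-m+N-1})$.
Then $\Lambda u^{(j)}=w_j$, and
\[
u^{(j)}=Fu^{(j+1)}+\Bigl(\bar v_{j-m}-\sum_{i=1}^N\phi_i\bar v_{j-m+i}\Bigr)\hat x_0,
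\]
where the last coefficient is nonnegative by the choice of $\beta$.
The convex cone $\{t\hat x\mid t\geq0,\ x\in I\}$ contains $\hat x_0$.
It contains $Fu$ whenever it contains a vector $u$ with $e_1\cdot\Lambda u\geq0$ and $a\cdot\Lambda u\geq0$.
By downward induction it contains $u^{(-m)}\neq0$, which gives a point of $I\cap B'_\theta$.
\end{proof}

\section{Perspectives}
The executions of several of our loops are trivial.
With $x:=-x$, the reachable set is the union of two explicit polytopes; in Theorem~\ref{th:cyclic}, it consists of two points.
The difficulty is then caused entirely by the requirement that the invariant be convex, and no richer convex domain removes it.

Corollary~\ref{cor:dichotomy} allows parallel copies of the assignment.
For an individual assignment, the classification is incomplete when $\min_{\lambda\geq0}\rank(A-\lambda\Id)$ lies between $1$ and $39$.
We have not tried to optimize this threshold, nor the much larger constant $n_0$.
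We do not know whether one inequality suffices in Theorem~\ref{th:cyclic}.
Finally, our reductions use convex combinations with very small weights, so they say nothing about integer variables, for which the analogous classification remains to be found.

\end{document}
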